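# THE METRIC QUADRATIC ASSIGNMENT PROBLEM WITH FEW ORBITS

Claude

*Autonomous unpublished manuscript*

This paper considers the Koopmans-Beckmann problem with nonnegative flows and metric distances, when a given group of symmetries of the flows and linear costs has $k$ orbits on the $n$ facilities. The problem is shown to be equivalent, within a factor $O(k^4\log n)$, to a location problem in which facilities of the same orbit are not distinguished. This gives a randomized algorithm with approximation ratio $O(k^4\log^2 n)$ and running time $n^{O(k)}$. Lawler's candidates' problem is one application. Under the exponential time hypothesis, no finite ratio is attainable in time $f(k)\,n^{o(k/\log k)}$. With two commodities, no finite ratio is attainable in polynomial time even for one orbit, unless P = NP.

## 1. Introduction

The data of the *metric quadratic assignment problem* are a set $V$ of $n\ge2$ facilities, a set $X$ of $n$ locations, flows $t_{uv}=t_{vu}\ge0$, linear costs $0\le b_{vx}\le\infty$, and a semimetric $d$ on $X$. Thus $d$ obeys the triangle inequality, but distinct locations may be at distance zero. A bijection $\pi:V\to X$ is to be chosen so as to

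$$\text{minimize}\quad \sum_{u<v}t_{uv}\,d(\pi u,\pi v)+\sum_v b_{v,\pi v}. \tag{1}$$

This is the problem of Koopmans and Beckmann [14] with metric distances. The bounds of Gilmore [7] and Lawler [16] may be arbitrarily far from its minimum, and Queyranne [18] showed that no polynomial algorithm has a bounded ratio unless P = NP. Guarantees are known for particular flow graphs, such as unions of equal cycles [8] and the unweighted graphs treated by Hassin, Levin and Sviridenko [11].

Lawler gave two explicit sequencing examples: the traveling salesman problem, and a problem of two candidates who tour the country and confer by telephone. In both, the distances are arbitrary but the flows are very regular. If the tours are closed, the first has one kind of facility and the second has two. It will be shown that a bound on the number of kinds is enough to make the problem approximable.

A *symmetry* is a permutation $g$ of $V$ with $t_{gu,gv}=t_{uv}$ and $b_{gv,x}=b_{vx}$ for all $u,v,x$. Throughout, $\Gamma$ is a group of symmetries, given by generators, and $V_1,\dots,V_k$ are its orbits.¹ No symmetry is required of $d$. All finite data are rational.

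**Theorem 1:** There is a randomized algorithm that, given problem (1) and a group of symmetries with $k$ orbits, finds an assignment whose expected cost is $O(k^4\log^2n)$ times the minimum. Its expected running time is $n^{O(k)}$ times a polynomial in the input length. If $d$ is the distance in a given tree, the ratio is $O(k^4\log n)$.

Every location receives exactly one facility. The flows may have any magnitudes, and the flow graph need not be connected. The special methods of [8, 11] give better ratios in their own cases, but I know of no published guarantee of this generality.

Sections 2 and 3 give applications. Section 4 states the equivalence on which the algorithm rests, and Sections 5 through 8 prove it. Section 9 gives the algorithm. The last section shows that the exponent of the running time is nearly optimal and that the theorem does not extend to several commodities.

For a semimetric $\rho$ on $V$, write $T\cdot\rho=\sum_{u<v}t_{uv}\rho(u,v)$. The notation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$.

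¹ If no group is supplied, the group of all symmetries can be found in quasipolynomial time [1]. De Klerk and Sotirov [5] have used symmetry to reduce the size of semidefinite relaxations of the problem.

## 2. The Candidates' Problem

Suppose $k$ candidates are to visit $n=kh$ cities in $h$ days, each candidate one city a day and each city once. Every candidate has a travel rate per mile and prescribed places of departure and return. Every two candidates confer nightly, at a rate per mile that depends on the pair. Distances are metric. Lawler's problem is the case $k=2$.

**Corollary:** The candidates' problem can be approximated within $O(k^4\log^2n)$, in the sense and in the time of Theorem 1.

**Proof:** Guess the first city $x_a$ of each candidate $a$ in an optimal plan. Discard the places of departure and return, and close each itinerary into a tour. Use infinite linear costs to reserve $x_a$ for candidate $a$. Cyclic shifts of the days are now symmetries, with $k$ orbits, and the minimum has at most doubled.

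Apply Theorem 1 and open the tours at the first day. The two end trips of candidate $a$ cost no more than they would if routed through $x_a$. Together they therefore cost at most twice that candidate's new tour plus that candidate's optimal itinerary. Q.E.D.

## 3. Other Problems

One orbit suffices for circulant flow matrices, tori, hypercubes and all weighted Cayley graphs. A rectangular grid may be replaced by the corresponding torus, which at most doubles the cost of any assignment. A complete tree with $h$ levels, whose flows depend only on the level, has $h$ orbits. A periodic pattern on a torus with $k$ facilities per period has at most $k$ orbits, however those facilities are interconnected.

There may also be more locations than facilities, since dummy facilities with no flow form one additional orbit. The linear costs can express rents or forbidden sites for each kind of facility.

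## 4. An Equivalent Location Problem

An *allocation* is a partition of $X$ into sets $X_1,\dots,X_k$ with $|X_a|=|V_a|$. An assignment *respects* it if $\pi V_a=X_a$ for all $a$. The linear cost depends only on the allocation. Let $\alpha_a$ be the uniform distribution on $X_a$. Let $W(\alpha,\nu)$ be the least cost of transporting a distribution $\alpha$ to a distribution $\nu$.

An *$(N,m)$-system* consists of $N$ closed tours with $m$ stops each. The stops are points of $X$, with repetition allowed. If $\nu$ is the uniform distribution on the $Nm$ stops, the *value* of the system for $\alpha$ is

$$W(\alpha,\nu)+\frac{\text{total length of the tours}}{Nm}.$$

Let $P(\alpha;N,m)$ be the least possible value. For $m=1$, this is the mean cost of serving $\alpha$ from $N$ equally loaded centers.

A *formula* is a nonnegative linear combination of terms $W(\alpha_a,\alpha_c)$ and $P(\alpha_a;N,m)$ with $Nm\le2n^2$. Its value depends only on the distances and the allocation.

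**Theorem 2:** From the flows and $\Gamma$ alone, a formula $F$ can be computed in expected polynomial time such that the following hold for every semimetric $d$ and every allocation.

(a) Suppose a system is given for each term $P$ of $F$. Then a random assignment respecting the allocation can be constructed in polynomial time, with expected quadratic cost at most the value that these systems give to $F$.

(b) $F$ is at most $O(k^4\log n)$ times the quadratic cost of any assignment respecting the allocation.

It is enough to treat one metric at a time.² A semimetric on $V$ is *invariant* if $\Gamma$ preserves it.

**Lemma 1:** There is a $\beta=O(k^4\log n)$ with the following property. Given an invariant metric $\rho$, one can compute in expected polynomial time a formula that satisfies (a), together with systems that give it a value at most $\beta\,T\cdot\rho$ in the case $X=V$, $d=\rho$, $X_a=V_a$. The encoding length of the formula is polynomially bounded, independently of $\rho$.

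**Proof of Theorem 2:** Fix the systems supplied by Lemma 1, and fix basic optimal solutions of all the transportation problems involved. The resulting cost is a linear function $L(\sigma)$ of the semimetric $\sigma$ on $V$. It is an upper bound on the value of the formula under $\sigma$. Its coefficients are nonnegative and have polynomially bounded length.

Apply the ellipsoid method [9, Chapter 6] to find an invariant semimetric $\sigma$ with $T\cdot\sigma\le1$ and $L(\sigma)\ge3\beta$ for every such $L$. Suppose a trial point is an invariant semimetric with $T\cdot\sigma\le1$. Add a small constant to all its off-diagonal entries to obtain a metric $\rho$ with $T\cdot\rho\le2$. Lemma 1 yields an $L$ with $L(\sigma)\le L(\rho)\le2\beta$, which is a violated constraint.

The method therefore ends with polynomially many functions $L_j$ whose constraints are already inconsistent. By scaling, $\min_jL_j(\sigma)\le3\beta\,T\cdot\sigma$ for every invariant $\sigma$. Linear programming duality then gives convex weights $\lambda_j$ such that

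$$\sum_j\lambda_jL_j(\sigma)\le3\beta\,T\cdot\sigma\qquad\text{for every invariant }\sigma. \tag{2}$$

Let $F=\sum_j\lambda_jF_j$, where $F_j$ is the formula belonging to $L_j$. Property (a) follows by choosing $j$ with probability $\lambda_j$.

For (b), let $\sigma(u,v)=d(\pi u,\pi v)$. The value of $F$ under $d$ equals its value on $V$ under $\sigma$, and also under each image of $\sigma$ by $\Gamma$. It is therefore at most $\sum_j\lambda_jL_j(\bar\sigma)$, where $\bar\sigma$ is the average of these images. Since $T\cdot\bar\sigma=T\cdot\sigma$, (2) completes the proof. Q.E.D.

The next four sections prove Lemma 1. The metric $\rho$ is fixed throughout.

² This use of duality follows Räcke [19].

## 5. Clusters

Some sets of facilities must be kept together. This section identifies them and shows that short tours exist at the scales in between.

A *cluster* of a finite metric space is a connected component of the graph joining points at distance at most $s$, for some $s\ge0$. Its *gap* is its distance from the rest of the space, taken to be infinite for the whole space. Any two clusters are nested or disjoint. Call a cluster $Z$ of $V$ *tight* if

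$$\operatorname{diam}Z\le6k\operatorname{gap}Z.$$

The tight clusters form a tree whose root is $V$ and whose leaves are the single facilities.

If $g\in\Gamma$ maps a point of a cluster $Z$ into $Z$, then $gZ=Z$. Hence the stabilizer of $Z$ is transitive on each nonempty $Z\cap V_a$, and the images of $Z$ divide that orbit into equal parts. A larger cluster containing $Z$ either meets a new orbit or contains a second image of $Z$. Each facility therefore lies in at most $k+\log_2n$ tight clusters.

Two tight clusters have the same *type* if one is an image of the other. Label each type by one of the orbits that it meets. Now fix a tight cluster $Z$ with $|Z|\ge2$, and let $N$ be the number of its images. Children of $Z$ that meet the same orbit are equivalent under the stabilizer. They thus fall into at most $k$ types, with distinct labels.

Let $q_c$ be the number of children of type $c$, let $g_c$ be their gap, and put $Y_c=Z\cap V_c$. Let $\mu_c(\Delta)$ be the fraction of $Y_c$ within distance $\Delta$ of any one of its points. Define

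$$r_c(M)=\min_{\Delta\ge6kg_c}\ \Delta\Big(1+\frac1{M\mu_c(\Delta)}\Big).$$

In this section $P$ and $W$ refer to $\rho$, with $\alpha_c$ uniform on $V_c$.

**Lemma 2:** For all $M$ and $m$, $P(\alpha_c;NM,m)\lesssim r_c(Mm)$. Moreover, $\operatorname{diam}Z\lesssim r_c(1)$.

**Proof:** Let $G_s$ join the points of $Z$ at distance at most $s$. The number of edges in a shortest path to $Y_c$ is constant on each orbit of the stabilizer, and there are at most $k$ orbits. Hence

$$\text{a point connected to }Y_c\text{ in }G_s\text{ is within }(k-1)s\text{ of }Y_c. \tag{3}$$

*Step 1. A proper cluster $B$ of the space $Y_c$ with gap $\lambda>2kg_c$ has diameter greater than $2\lambda$.*

Suppose not. Put $s=\lambda/2k$, and let $Z'$ be the component of $G_s$ containing a point $v\in B$. By (3), each point of $Z'$ can be assigned a point of $Y_c$ within $(k-1)s$, points of $Y_c$ being assigned to themselves. Neighbors in $G_s$ receive points less than $\lambda$ apart, so all the assigned points lie in $B$. Consequently $Z'\ne Z$, and $\operatorname{diam}Z'<3\lambda=6ks$.

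Since $G_s$ is disconnected, $s<\operatorname{gap}Z$. Thus $Z'$ is a cluster of $V$ with gap greater than $s$, and it is tight. Since $s>g_c$, it properly contains the child of $Z$ containing $v$. This is impossible.

*Step 2. A short tree.*

Fix $\Delta\ge6kg_c$ and write $\mu=\mu_c(\Delta)$. Choose a maximal set of *centers* in $Y_c$ at mutual distances greater than $2\Delta$. There are at most $1/\mu$ centers, and every point of $Y_c$ is within $2\Delta$ of one.

The clusters of $Y_c$ at any one threshold are congruent, by transitivity. At threshold $2\Delta$, let there be $n_0$ of them, of diameter $D_0$. Within each, the centers are connected by edges of length at most $6\Delta$. A cluster with $j$ centers thus has diameter at most $6\Delta j$, so $n_0D_0\le6\Delta/\mu$.

Now raise the threshold. Suppose $n_i$ clusters of diameter $D_i$ and gap $\lambda$ merge in groups of $q$. Let $U_j(v)$ be the set of old clusters reachable from $v$ in at most $j$ steps of length at most $\lambda$. Its size does not depend on $v$. If $|U_{j+1}|=|U_j|$, then

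$$U_j(v')\subseteq U_{j+1}(v)=U_j(v)$$

whenever $\rho(v,v')\le\lambda$. In that case $U_j$ is constant on the merged cluster and contains all $q$ old clusters. It follows that $|U_{q-1}|=q$, and so $D_{i+1}\le D_i+(q-1)\lambda$. By Step 1,

$$n_iD_i-n_{i+1}D_{i+1}\ \ge\ n_{i+1}(q-1)(D_i-\lambda)\ \ge\ n_{i+1}(q-1)\lambda.$$

The right side is the total length of the edges needed for these mergers. All mergers together therefore need length at most $n_0D_0$. Move the ends of the merging edges to centers and add the edges within the original clusters. This gives a tree on the centers of length $\lesssim\Delta/\mu$. In particular, $\operatorname{diam}Y_c\lesssim r_c(1)$.

*Step 3. The system.*

The tree gives a path of length $\lesssim\Delta/\mu$ through the centers. Move the uniform mass on $Y_c$ to the nearest centers, at cost at most $2\Delta$. Divide it along the path into $Mm$ consecutive equal portions, and put a stop at the beginning of each. Moving the portions to their stops costs $\lesssim\Delta/(Mm\mu)$. Close each run of $m$ stops into a tour. The tours have total length $\lesssim\Delta/\mu$. Copying this construction to the images of $Z$ proves the first assertion.

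*Step 4. The diameter.*

Let $\lambda$ be the least $s$ for which $G_s$ is connected. By (3), $\operatorname{diam}Z\le\operatorname{diam}Y_c+2k\lambda$. Let $Z'$ be the component containing a child of type $c$ when only distances less than $\lambda$ are used. It is a cluster with gap $\lambda$. If it is that child, then $\lambda=g_c\le r_c(1)/6k$. Otherwise it is not tight, and $6k\lambda<\operatorname{diam}Z$. In both cases $\operatorname{diam}Z\lesssim r_c(1)$. Q.E.D.

Let $\delta_{ac}$ be the least distance between $V_a$ and $V_c$. Every point of $V_a$ is at this distance from $V_c$, so $\delta$ obeys the triangle inequality. Averaging a closest pair over $\Gamma$ shows that $W(\alpha_a,\alpha_c)=\delta_{ac}$. Put

$$R_c(M)=\min_a\big(\delta_{ac}+r_a(M)\big),$$

where $a$ ranges over the types of children of $Z$. Then $R_c(M)$ is nonincreasing, $MR_c(M)$ is nondecreasing, and $|R_a-R_c|\le\delta_{ac}$. Lemma 2 and the definition of $r_c$ give

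$$P(\alpha_c;NM,m)\lesssim R_c(Mm),\qquad \operatorname{diam}Z\lesssim R_c(1)\lesssim k\operatorname{diam}Z, \tag{4}$$

$$R_c(M)\min\{1,M\mu_c(\Delta)\}\le2\Delta\qquad(\Delta\ge6kg_c). \tag{5}$$

## 6. Partitioning

The children of $Z$ will now be divided repeatedly into cells that hold equal shares of each type. Let $C_Z$ be the part of $T\cdot\rho$ due to pairs in different children of $Z$. Let $t(A,A')$ be the flow between children $A$ and $A'$. Let $t_c$ be the sum of $t(A,A')$ over children $A$ of type $c$ and children $A'\ne A$. Then $\sum_ct_cg_c\le2C_Z$. For a set $S$ of children, let $\varphi_c(S)$ be the fraction of the children of type $c$ that belong to $S$.

For distinct children define

$$\hat\rho(A,A')=\rho(A,A')+6k(\operatorname{gap}A+\operatorname{gap}A').$$

Since the children are tight, $\hat\rho$ is a metric, $\hat\rho(A,A')\ge\operatorname{diam}A$, and

$$\rho(u,v)\le\hat\rho(A,A')\le13k\,\rho(u,v)\qquad(u\in A,\ v\in A'). \tag{6}$$

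The following result will be used [17, Lemma 3.1]. For any finite metric space and $\Delta>0$, the random partition of Calinescu, Karloff and Rabani [4] has parts of diameter at most $\Delta$. For $0<s\le\Delta/8$, it leaves the ball $B(x,s)$ undivided with probability at least

$$\big(|B(x,\Delta/8)|/|B(x,\Delta)|\big)^{16s/\Delta}.$$

It can be sampled in polynomial time.

Construct nested partitions of the children into *pieces*, with levels $\Delta$ that are powers of two. The top level has one piece, and the bottom level has single children. A piece of level $\Delta$ has $\hat\rho$-diameter at most $\Delta$. It is split by restricting to it a random partition of all the children with parameter $\Delta/2$. Two children in the piece, at distance $s=\hat\rho(A,A')$, are then separated with probability at most

$$p_\Delta(A,A')=\begin{cases}\dfrac{32s}{\Delta}\ln\dfrac{|B(A,\Delta/2)|}{|B(A,\Delta/16)|}& s\le\Delta/16,\\[2mm] 1&\Delta/16<s\le\Delta,\\ 0&s>\Delta.\end{cases}$$

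Let $e_c(\Delta)$ be the sum of $t(A,A')p_\Delta(A,A')$ over $A$ of type $c$ and $A'\ne A$. It vanishes for $\Delta<6kg_c$. The logarithms telescope, so (6) gives

$$\sum_c\sum_\Delta\Delta\,e_c(\Delta)\lesssim k\,C_Z\log n. \tag{7}$$

By symmetry, all children of type $c$ contribute equally to $e_c(\Delta)$. By Markov's inequality, with probability at least one half the split of a piece $Q$ cuts at most $2k\,\varphi_c(Q)e_c(\Delta)$ of the flow from type $c$, simultaneously for all $c$. Repeat each split until this holds. (For computation, the logarithms may be rounded up to rationals within a factor of two.)

Say that two children are *parted by* the piece whose split separates them. A piece with more than one child has $\varphi_c(Q)\le\mu_c(\Delta)$. Let $K$ be a set of types, and suppose at most $kM$ pieces are chosen on each level. The flow between children with types in $K$ that are parted by chosen pieces is then at most

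$$E(K,M)=2k\sum_{c\in K}\sum_\Delta e_c(\Delta)\min\{1,kM\mu_c(\Delta)\}. \tag{8}$$

From now on $M$ and $m$ are powers of two. A *$(K,M)$-division* is a partition of the children with types in $K$ into $M$ cells, possibly empty. Each cell must contain $\lfloor q_c/M\rfloor$ or $\lceil q_c/M\rceil$ children of each type $c\in K$. The *cut* of a division is the flow between different cells. Put

$$\varepsilon_c(M)=2\min\{1,M/q_c\}.$$

In any division, $\sum_S|\varphi_c(S)-1/M|\le\varepsilon_c(M)$. Two ways of refining a division are needed.³

**Lemma 3 (halving):** Each cell of a $(K,M)$-division with cut $y$ can be divided into $m$ cells, so as to give a $(K,Mm)$-division with cut at most $y+E(K,Mm)$.

**Proof:** To halve a cell $S$, give each child in $S$ the value $1/2$, and descend through the levels. Maintain three conditions:

- The values are constant within each piece of the current level.
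- They are fractional on at most $k$ pieces, called *active*.
- Their sum over each type is unchanged.

To pass to the next level, let the values on the subpieces of active pieces vary in $[0,1]$, subject to the at most $k$ equations. Choose a vertex of this polytope. At the bottom level, at most one child of each type is fractional. Round it either way, and divide $S$ according to the values.

Values on an inactive piece are equal and never change. Children on different sides are therefore parted by an active piece. The whole refinement needs fewer than $Mm$ halvings, so (8) applies. Q.E.D.

**Lemma 4 (slicing):** Each cell $S$ of a $(K,M)$-division with cut $y$ can be divided into a sequence $S_1,\dots,S_m$, giving a $(K,Mm)$-division with the following properties. Write $S_{\le i}=S_1\cup\dots\cup S_i$. For every $i$ and every $c\in K$,

$$\sum_S\Big|\varphi_c(S_{\le i})-\frac i{Mm}\Big|\le\varepsilon_c(M). \tag{9}$$

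For every $i$, the flow between $S_{\le i}$ and $S\setminus S_{\le i}$, summed over $S$, is at most

$$J=2y+2E(K,M)+\sum_{c\in K}t_c\,\varepsilon_c(M). \tag{10}$$

In particular, the new cut is at most $mJ$.

**Proof:** Order the children so that every piece is an interval. If $S$ contains $s_c$ children of type $c$, put the first $\lfloor is_c/m\rfloor$ of them in $S_{\le i}$. This gives a division. Each term in (9) is at most $2/q_c$, and their sum is at most 2, which proves (9).

Fix $i$. Let $I_c$ be the shortest initial segment of $S$ containing the children of type $c$ in $S_{\le i}$. Say that two children in $S$ *straddle* if some $I_c$ contains exactly one of them. The piece that parts them contains the last child of $I_c$. By (8), the flow of straddling pairs in all cells is at most $E(K,M)$.

A pair of the same type that is separated by $S_{\le i}$ straddles. Consider types $a\ne c$, named so that $I_a\subseteq I_c$, and let $w$ be the total flow between these types. If a pair of these types is separated by $S_{\le i}$ without straddling, its member of type $a$ lies in $I_c\setminus S_{\le i}$. By symmetry, the children of either type carry equal shares of $w$. The flow of such pairs is thus at most

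$$w\big(\varphi_a(I_c)-\varphi_a(S_{\le i})\big)=w\big(\varphi_a(I_c)-\varphi_c(I_c)\big)+w\big(\varphi_c(S_{\le i})-\varphi_a(S_{\le i})\big).$$

The first term on the right is at most the flow from type $a$ inside $I_c$ to type $c$ outside $I_c$. That flow either straddles or leaves $S$. Over all cells and pairs of types, the first terms therefore total at most $E(K,M)+2y$. By (9), the second terms total at most $\sum_{c\in K}t_c\varepsilon_c(M)$. Q.E.D.

It remains to decide when each refinement is used. The *depths* are $1,2,4,\dots,H$, where $H$ is the least power of two with $H\ge n$. At depth $M$, join types $a$ and $c$ if

$$\delta_{ac}\le\max\{R_a(M),R_c(M)\}/512k.$$

Call the connected components *classes*. They become finer as $M$ increases. Within a class, every $\delta_{ac}$ is at most $1/512$ of the largest value of $R$. Since $|R_a-R_c|\le\delta_{ac}$, it follows that $\delta_{ac}\le R_a(M)/256$ for all $a,c$ in the class.

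Begin with the $(K,1)$-division of each class $K$ of depth 1. A *round* starts from a $(K,M)$-division, where $K$ is a class of depth $M<H$. Write $R=R_a$, where $a$ is the least label in $K$. The round has three steps.

1. Let $M'$ be the greatest depth at which $K$ is still a class and $M'R(M')\le4MR(M)$. Slice, with $m=M'/M$.
2. Let $M''$ be the least depth with $R(M'')\le R(M')/32$, or $H$ if there is none. Halve until there are $M''$ cells.
3. Restrict this division to each class $K'\subseteq K$ of depth $M''$. If $M''<H$, start a new round from each restriction.

Doubling the depth at most halves $R$, so $R(M'')\ge R(M')/64$. Hence, for $c\in K$,

$$\delta_{ac}\le R(M'')/4,\qquad \tfrac34R\le R_c\le\tfrac54R\ \text{ at all depths up to }M''. \tag{11}$$

Let $1=M_0<M_1<\dots$ be the depths at which the rounds involving a type $c$ begin or end. By (11), $R_c(M_j)$ falls by at least half in every round but the last. Also $M_jR_c(M_j)$ at least doubles, except in the last round and in the at most $k-1$ rounds in which the class of $c$ splits. Therefore

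$$\sum_{j\ge i}R_c(M_j)\lesssim R_c(M_i),\qquad \sum_jR_c(M_j)\min\{1,M_j\mu_c(\Delta)\}\lesssim k\Delta\quad(\Delta\ge6kg_c). \tag{12}$$

To check the second estimate, note that each term is at most $2\Delta$ by (5). The terms with $M_j\mu_c(\Delta)<1$ are nondecreasing and double with at most $k$ exceptions. The others are nonincreasing and halve with at most one exception.

A child of type $c$ has diameter at most $6kg_c$, so $\mu_c(6kg_c)\ge1/q_c$. Thus (12) also gives

$$\sum_jR_c(M_j)\,\varepsilon_c(M_j)\lesssim k^2g_c. \tag{13}$$

³ The rounding in Lemma 3 is in the manner of Beck and Fiala [2]. Bhatt and Leighton [3] balance decomposition trees for a related purpose. The alternation of two kinds of step, at scales chosen to make two sums geometric, is familiar from network design [10].

## 7. Placement

This section defines the formula and proves property (a). Here $d$, the allocation and the given systems are arbitrary.

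Carry out Section 6 for one cluster $Z$ of each type other than single facilities, and copy the result to its images. Form a rooted tree with the following links.

- $Z$ is linked to its cells of depth 1.
- In each round, a cell $S$ heads a chain $S,S_m,S_{m-1},\dots,S_1$.
- Each $S_i$ is linked directly to the cells obtained from it in step 3.
- Each final cell, of depth $H$, is linked to the children of $Z$ that it contains.

The *load* of a link is the flow between the facilities below it and all other facilities. Suppose every node is placed at a location, the single facilities bijectively. By the triangle inequality, the quadratic cost is at most the sum over links of load times length.

The nodes are placed from the top down, and each link is given a *price* that bounds its length on average. The $N$ clusters of a type labeled $a$ will occupy the stops of the $(N,1)$-system for $\alpha_a$, one to a stop. For single facilities use $X_a$ itself as the system. Its value is zero, and the resulting assignment respects the allocation. Likewise, the $NM$ cells in all copies of a $(K,M)$-division will occupy the stops of a system for the least label in $K$.

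*Links from $Z$, and links of step 3.* The new cells use a system with one stop per tour. Suppose the old and new systems have values $p$ and $p'$, for $\alpha_a$ and $\alpha_{a'}$. Their stop distributions are at transportation distance at most

$$p+W(\alpha_a,\alpha_{a'})+p'. \tag{14}$$

The number of new stops is a multiple of the number of old ones. An integral optimal transportation plan therefore gives every old stop the same number of new stops. Distribute these in random order among the corresponding new cells. The price of each link is (14).

*Chains.* Let the old system have value $p$. Use the $(NM,m)$-system for the same label, of value $p'$. Its tours have average length at most $mp'$. Keeping one stop from each tour changes its stop distribution by a transportation distance of at most $mp'$. The cells can therefore be matched to the tours at average distance at most $p+p'+mp'$ from the kept stops. Put $S_m,\dots,S_1$ on consecutive stops of the tour matched to $S$, beginning at a random stop. The first link of the chain has price $p+p'+2mp'$, and each other link has price $p'$.

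By induction, in a uniformly chosen copy of $Z$ each cell occupies a uniformly distributed stop of its system. Hence the expected length of any link considered so far, averaged over its $N$ copies, is at most its price. The copies have equal loads.

*Links to children.* Fix a type $c$, and consider the final cells of its class in all copies of $Z$. Compare the uniform distribution on these cells with the distribution proportional to the number of children of type $c$ they contain. Both give each copy of $Z$ mass $1/N$, so one can be moved to the other along the tree, in the same way in every copy.

Consider a round involving $c$. By (9), the mass crossing the links into the cells $S_i$ is at most $\varepsilon_c(M)$ for each $i$. The mass crossing the links of step 3 is at most $\varepsilon_c(M'')$. Multiply these amounts by the corresponding prices and sum them. Then add (14), taken for the system of the final cells and the $(Nq_c,1)$-system for $\alpha_c$. Let the total be the price of each link to a child of type $c$.

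This price bounds the expected cost of transporting the children from the locations of their cells to the stops of their own system. A linear assignment problem therefore places them one to a stop, with expected average link length at most the price. By symmetry, all these links have the same load.

Now define

$$F=\sum_{\text{links}}\text{load}\times\text{price}.$$

This is a formula, and it satisfies (a). Its coefficients are built from the flows and from integers at most $2n^2$, so their length is bounded as Lemma 1 requires.

## 8. Cost Bounds

It remains to evaluate $F$ for $d=\rho$ and $X_a=V_a$. Use the systems behind (4). For a type of cluster with $N$ members, also consider the $(N,1)$-system with one stop in each member. For any orbit meeting the cluster, this system has value at most the cluster's diameter. Where several systems are available for one term, take the best.

By (4), (11) and (13), the prices of the links between $Z$ and its children have the following bounds, up to absolute constants.

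| Link | Price |
|---|---|
| From $Z$ | $\operatorname{diam}Z\lesssim R_c(1)$, for every $c$ |
| First link of a chain | $R(M)$ |
| Other link of a chain | $R(M')\lesssim R(M)/m$ |
| Link of step 3 | $R(M'')$ |
| To a child of type $c$ | $k^2g_c$ |

A unit of flow between $u$ and $v$ pays the prices on the tree path from $u$ to $v$. The payments on the links belonging to $Z$ fall into four parts.

*Flow leaving $Z$.* Let $u$ lie in a child of type $c$, and let $v\notin Z$. By (4) and (12), the payment per unit is

$$\lesssim R_c(1)+k^2g_c\lesssim k^2\operatorname{diam}Z\lesssim k^3\rho(u,v).$$

Each facility lies in at most $k+\log_2n$ tight clusters. Over all $Z$, this part is therefore $\lesssim k^4\log n\;T\cdot\rho$.

*Links to children.* Flow within $Z$ pays $\lesssim k^2\sum_ct_cg_c\lesssim k^2C_Z$ on these links.

*Flow between classes.* Let $u$ and $v$ lie in children of types $c$ and $a$. Let $M_i$ be the first depth at which the construction puts these types in different divisions. Consider the links on the side of $u$, from the one entering its cell of depth $M_i$ down to its final cell. By (12), the definition of classes, and (6), their total price is

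$$\lesssim R_c(M_i)\lesssim k\delta_{ac}\lesssim k^2\rho(u,v).$$

The same holds on the side of $v$. This part is $\lesssim k^2C_Z$.

*Flow within a class.* Consider a round that starts from a $(K,M)$-division with cut $y$, and let $J$ be given by (10). For each $i$, the flow between children with types in $K$ puts a total load of at most $2y+J\le2J$ on the links into the cells $S_i$. The chains therefore cost $\lesssim JR(M)$. After step 2 the cut is

$$y''\le mJ+E(K,M'').$$

On the links of step 3, flow not counted in the preceding part pays $\lesssim y''R(M'')$. Since $mR(M'')\le4R(M)$, the round costs $\lesssim yR(M)+G$, where

$$G=R(M)\Big(E(K,M)+\sum_{c\in K}t_c\varepsilon_c(M)\Big)+R(M'')E(K,M'').$$

If further rounds follow, then $mR(M'')\le R(M)/8$. By (11), the quantities $yR(M)$ of the immediately succeeding rounds then total at most

$$\tfrac54y''R(M'')\le\tfrac5{32}JR(M)+\tfrac54R(M'')E(K,M'')\le\tfrac12yR(M)+2G.$$

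The first rounds have $y=0$. Summing over all rounds gives $\sum yR(M)\le4\sum G$. Finally, (8) and (11) through (13), followed by (7), give

$$\sum G\ \lesssim\ k^3\sum_c\sum_\Delta\Delta\,e_c(\Delta)+k^2\sum_ct_cg_c\ \lesssim\ k^4C_Z\log n.$$

Every pair of facilities lies in different children of exactly one tight cluster, so $\sum_ZC_Z=T\cdot\rho$. The four parts together give $F\lesssim k^4\log n\;T\cdot\rho$. All the constructions take expected polynomial time. This proves Lemma 1, and with it Theorem 2. Q.E.D.

## 9. Method of Solution

Suppose first that $d$ is the distance in a tree. By adding edges of length zero, make the tree rooted and binary, with the locations as leaves. Let edge $e$ have length $\ell_e$, and let $X(e)$ be the set of locations below it. Then

$$W(\alpha,\nu)=\sum_e\ell_e\,\big|\alpha(X(e))-\nu(X(e))\big|. \tag{15}$$

Write $\|x\|_N$ for the distance from $x$ to the nearest multiple of $1/N$, and put

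$$P'(\alpha;N,m)=\sum_e\ell_e\min\Big\{\|\alpha(X(e))\|_N,\ \frac1{Nm}\Big\}. \tag{16}$$

**Lemma 5:** In a tree, $P'\le P$, and a system of value at most $6P'$ can be found in polynomial time.

**Proof:** Consider any system and any edge $e$. If a tour crosses $e$, the edge contributes at least $\ell_e/Nm$ to the value. Otherwise $\nu(X(e))$ is a multiple of $1/N$, and the edge contributes at least $\ell_e\|\alpha(X(e))\|_N$. Hence $P'\le P$.

Conversely, lay out the masses of $\alpha$ on $[0,1)$ in depth-first order. Put stops at the locations covering the points $(\theta+i)/Nm$, $0\le i<Nm$, where $\theta$ is uniform on $[0,1)$. The number of stops below $e$ is $Nm\,\alpha(X(e))$ rounded up or down, with the correct mean. By (15), the expected transportation cost is at most $2P'$.

Mark $e$ if the number of stops below it is not divisible by $m$. This has probability at most $\min\{1,Nm\|\alpha(X(e))\|_N\}$, so the expected marked length is at most $NmP'$. Delete the unmarked edges. Each remaining component contains a multiple of $m$ stops. List them in depth-first order and close each run of $m$ into a tour. The tours have total length at most four times the marked length. The expected value is thus at most $6P'$, and the polynomially many outcomes can all be tried. Q.E.D.

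**Proof of Theorem 1:** Compute the formula $F$ of Theorem 2. In the case of a tree, let $F'$ result from replacing each $P$ by $P'$. By (15) and (16), $F'$ is a sum over edges, and the term for $e$ depends only on the $k$ numbers $|X_a\cap X(e)|$. The linear cost is a sum over leaves.

Dynamic programming, with these $k$ numbers as the state, finds an allocation minimizing $F'$ plus the linear cost in $n^{O(k)}$ steps. Since $F'\le F$, Theorem 2(b) shows that this minimum is at most $O(k^4\log n)$ times the minimum of (1). Lemma 5 and Theorem 2(a) then give an assignment whose expected cost is at most six times as large.

For a general $d$, use the theorem of Fakcharoenphol, Rao and Talwar [6]. It provides, in polynomial time, a random tree distance $d'\ge d$ with $\mathbf E\,d'(x,y)\lesssim d(x,y)\log n$ for all $x,y$. Locations at distance zero are identified for this step. Solve the problem for $d'$. The assignment found costs no more under $d$ than under $d'$, and the expected minimum for $d'$ is $O(\log n)$ times that for $d$. Q.E.D.

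## 10. Many Orbits and Several Commodities

Only the dynamic program takes time exponential in $k$. Its exponent cannot be much reduced.

**Theorem 3:** Under the exponential time hypothesis, no algorithm decides in time $f(k)\,n^{o(k/\log k)}$ whether the minimum of (1) is zero. This holds even when all flows and distances are 0 or 1 and there are no linear costs. In particular, no finite ratio is attainable in that time. For randomized algorithms, the randomized form of the hypothesis is assumed.

**Proof:**⁴ Under the hypothesis, bin packing with $h$ bins and unary input of length $L$ cannot be solved in time $f(h)L^{o(h/\log h)}$ [13]. Let the bins have capacity $B$. After adding items of size one, assume the item sizes $s_1,\dots,s_m$ total $A=hB$. For each $j=1,\dots,h$, create the following objects.

| Object | Copies | Vector |
|---|---|---|
| Selector | $m$ | $(1,0,0,A(h-j),A(h^2-j^2))$ |
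| Marked token | $B$ | $(0,1,0,j,j^2)$ |
| Plain token | $mA$ | $(0,0,1,j,j^2)$ |

For item $i$, create a site with vector $(1,s_i,A-s_i,Ah,Ah^2)$. Create one more site whose vector is the total for the objects minus the total for the other sites. This vector is nonnegative, and its second coordinate is zero.

Read each vector as an integer in a base exceeding every coordinate of the total. Replace each object by a clique of that many facilities, with unit flows. Replace each site by that many locations at mutual distance zero, different sites being at distance one. Then $n$ is polynomial in $L$, and there is a group of symmetries with $3h$ orbits. No carries occur, so the minimum is zero exactly when the objects can be distributed among the sites with the correct vector sums.

In such a distribution, site $i$ holds one selector, say of index $j$, and $A$ tokens. The token indices have mean $j$ and mean square $j^2$, so they all equal $j$. Site $i$ thus uses $s_i$ of the $B$ marked tokens of index $j$, and putting item $i$ in bin $j$ gives a packing. Conversely, a packing gives such a distribution, with the unused objects at the last site. Q.E.D.

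Lawler [16] also proposed a multicommodity problem. Each commodity has its own flows and distances, and the costs are added.

**Theorem 4:** With two commodities, each with semimetric distances, it is NP-hard to decide whether the minimum is zero, even when a given transitive group preserves both flow matrices.

**Proof:** It is NP-complete to decide whether the $3m$ edges of a graph can be partitioned into triangles [12]. Take as locations the $6m$ incident vertex-edge pairs. For the first commodity, two locations are at distance zero if they have the same vertex. For the second, they are at distance zero if they have the same edge. All other distances are one.

Let the flow graph consist of $m$ disjoint hexagons whose sides belong alternately to the two commodities. The symmetries preserving both commodities are transitive. A hexagon has cost zero exactly when it occupies the six pairs belonging to a triangle. Q.E.D.

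Whether a single commodity with a fixed number of orbits admits a constant ratio in polynomial time is left open.

⁴ The use of selectors and two kinds of token is adapted from a scheduling reduction of Koutecký and Zink [15].
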